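# On the strongest local optimality conditions for the method of multipliers without safeguards

Claude

*Autonomous unpublished manuscript*

## Abstract

The feasible limit points of the safeguarded augmented Lagrangian method are described exactly by the AL-AKKT condition. We ask for the corresponding description when the multipliers follow the original Hestenes–Powell update. We keep the usual penalty update and consider bounded runs whose accumulation points are all feasible. Among conditions that depend only on the data near the point, we determine the strongest one that these accumulation points always satisfy. For smooth problems it is AL-AKKT with multiplier estimates of size $o(\rho)$ in place of bounded ones, where $\rho$ is the penalty parameter. For subanalytic problems the size is $o(\sqrt\rho)$. This identifies the weakest local constraint qualification in each class. For $C^2$ equality constraints, these are constant rank and the error bound, respectively. We also give a polynomial problem with inequality constraints on which a run converges to a point that no safeguarded run can reach.

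**Keywords:** Nonlinear optimization, Method of multipliers, Sequential optimality conditions.

**AMS subject classifications:** 90C46, 90C30, 65K05

## 1 Introduction

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\leqslant 0,\tag{NLP}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^1$.

Andreani, Haeser, Mito, Ramos and Secchin [1] showed that the feasible limit points of the safeguarded augmented Lagrangian method, ALGENCAN, are precisely the points that satisfy a condition they call AL-AKKT. They deduced that a property called AL-regularity is the weakest constraint qualification (CQ) under which these are Karush–Kuhn–Tucker (KKT) points. They also discuss the original update of Hestenes and Powell [8, 12], which passes each multiplier to the next subproblem without truncation. They do not characterize its limit points, and their case against it rests on an example of Kanzow and Steck [9] in which the iterates do not settle on the feasible set. This leaves a question: *when the original method does approach feasibility, how good are its limit points?*

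Recent work gives sufficient conditions. For the safeguarded method with Lipschitz gradients, an error bound makes the dual sequences bounded [2]. The theory in [6] covers the unsafeguarded update under hypotheses of quasinormality type. Grapiglia and Yuan [7] bound unsafeguarded multipliers, given a feasible starting point and a descent condition in the subproblems. Closest to this paper are the elastic safeguards of Birgin, De Marchi and Mehlitz [5], which force the estimates to be $o(\sqrt\rho)$ and yield Approximate-KKT (AKKT) points. We know of no converse statement for the unsafeguarded method.

The question needs care because the method has memory. A large multiplier acquired near one feasible point can be used near another, so the data near $x^*$ do not decide whether $x^*$ is reached. On the other hand, the usual optimality conditions and CQs are *local*: their validity at $x^*$ depends only on the data in a neighborhood of $x^*$. We therefore look for the strongest local condition that is valid throughout a class of problems.

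### 1.1 Contributions of this article

Call a run *admissible* if its primal sequence is bounded and all its accumulation points are feasible. We introduce the conditions AL$_1$-AKKT and AL$_{1/2}$-AKKT (Definition 1) and prove the following.

- Accumulation points of admissible runs are AL$_1$-AKKT, and they are AL$_{1/2}$-AKKT if the constraints are subanalytic (Theorem 1).
- Conversely, every such point is an accumulation point of an admissible run once the problem is modified, within its class, outside a prescribed ball (Theorem 2). Hence no stronger local condition is valid, and the associated CQs are the weakest local ones (Corollaries 1 and 2).
- For subanalytic problems, the AL$_{1/2}$-AKKT points in a bounded set have finitely many objective values, without any CQ (Theorem 3).
- For equality constraints, the first CQ is constant rank. If the constraints are also subanalytic with locally Lipschitz gradients, the second CQ is the error bound and coincides with AL-regularity (Theorem 4).
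- With inequality constraints, a run can converge to an AL-regular point that is not KKT (Example 3).

### 1.2 Notation

We write $c\doteq(h,g)$, $q\doteq m+p\geqslant1$ and $Y\doteq\mathbb R^m\times\mathbb R^p_+$. The norm $\|\cdot\|$ is Euclidean, $\Pi$ is the projection onto $Y$, and the columns of $\nabla c(x)$ are the constraint gradients. The feasible set is $\Omega$, and $\phi(x)\doteq\|\Pi c(x)\|$ measures infeasibility. Note that $y^Tc(x)\leqslant\|y\|\phi(x)$ for $y\in Y$.

A function is *subanalytic* if its graph is. Semialgebraic and real analytic functions are examples. On a closed ball, a subanalytic $C^1$ function and its gradient are definable in the o-minimal structure $\mathbb R_{\rm an}$. We use three standard facts about this structure [13].

- **(D1)** First-order formulas in definable sets define definable sets. A definable family of nonempty sets has a definable selection.
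- **(D2)** The domain of a definable function of one variable splits into finitely many points and open intervals, on each of which the function is $C^1$, of constant sign, and constant or strictly monotone. In a definable family, the number of pieces is uniformly bounded.
- **(D3)** For small $t>0$, a definable function $u(t)$ is either zero or a convergent Puiseux series with a leading term $at^s$, $a\ne0$. In the latter case $tu'(t)/u(t)\to s$.

## 2 The Hestenes–Powell algorithm

For $\rho>0$ and $\bar y=(\bar\lambda,\bar\mu)\in Y$, the augmented Lagrangian is

$$L_{\rho,\bar y}(x)\doteq f(x)+\frac1{2\rho}\|\Pi(\bar y+\rho c(x))\|^2 .$$

Given $x$, put

$$y\doteq\Pi(\bar y+\rho c(x)),\qquad r\doteq\frac{y-\bar y}{\rho}=\Big(h(x),\ \max\Big\{g(x),-\frac{\bar\mu}{\rho}\Big\}\Big).\tag{1}$$

Then $\nabla L_{\rho,\bar y}(x)=\nabla f(x)+\nabla c(x)y$. A componentwise check gives

$$\phi(x)\leqslant\|r\|\leqslant\|c(x)\|,\qquad r_i=c_i(x)\ \text{ whenever } y_i\neq0.\tag{2}$$

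Expanding $\|\bar y\|^2=\|y-\rho r\|^2$, we obtain

$$\|y\|^2-\|\bar y\|^2=2\rho\,y^Tc(x)-\rho^2\|r\|^2.\tag{3}$$

**Algorithm 1 (HP).** Take $\tau\in(0,1)$, $\gamma>1$, $\rho_1>0$, $y^0\in Y$ and positive tolerances $\varepsilon_k\to0$. For $k=1,2,\dots$:

- **Step 1.** Find $x^k$ with $\|\nabla L_{\rho_k,y^{k-1}}(x^k)\|_\infty\leqslant\varepsilon_k$.
- **Step 2.** Set $y^k\doteq\Pi(y^{k-1}+\rho_kc(x^k))$ and $r^k\doteq(y^k-y^{k-1})/\rho_k$.
- **Step 3.** Choose $\rho_{k+1}\geqslant\gamma\rho_k$. If $k=1$ or $\|r^k\|_\infty\leqslant\tau\|r^{k-1}\|_\infty$, the choice $\rho_{k+1}=\rho_k$ is also allowed.

Up to signs, $r^k$ is the vector $V^k$ of [1]. Keeping $\rho_k$ whenever this is allowed is the penalty rule of ALGENCAN.

### 2.1 Two optimality conditions

**Definition 1.** *Let $\alpha\in\{1/2,1\}$. A feasible point $x^*$ is* AL$_\alpha$-AKKT *if there are sequences $x^k\to x^*$, $\rho_k\to\infty$ and $\bar y^k\in Y$ such that*

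$$\nabla L_{\rho_k,\bar y^k}(x^k)\to0\quad\text{and}\quad\|\bar y^k\|/\rho_k^\alpha\to0 .$$

With bounded $\bar y^k$, this is AL-AKKT [1, Proposition 1]. The case $\alpha=1$ corresponds to the growth restriction (11) of [1], and the case $\alpha=1/2$ to the restriction (2.7) of [5]. We have

$$\text{AL-AKKT}\ \Rightarrow\ \text{AL}_{1/2}\text{-AKKT}\ \Rightarrow\ \text{AL}_1\text{-AKKT}\ \Rightarrow\ \text{AKKT}.$$

For the last implication, note that $\bar\mu_j^k+\rho_kg_j(x^k)<0$ for large $k$ if $g_j(x^*)<0$. Local minimizers are AL-AKKT [1, Theorem 2], so both new conditions are necessary for optimality.

### 2.2 The sequences generated by the method

We need a version of the Łojasiewicz inequality for every multiplier that makes a uniformly acute angle with the constraint violation. Its proof follows Kurdyka's idea of selecting a curve on which the gradient is smallest [10].

**Lemma 1.** *Let $c$ be subanalytic, let $X$ be a closed ball and let $\eta\in(0,1)$. There are $\delta,C>0$ and $\theta\in(0,1/2]$ such that*

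$$y^Tc(x)\leqslant\eta\|y\|\phi(x)+C\phi(x)^\theta\|\nabla c(x)y\|\tag{4}$$

*for all $y\in Y$ and all $x\in X$ with $\phi(x)\leqslant\delta$.*

*Proof.* By homogeneity, it suffices to prove (4), for small $t>0$, on the compact sets

$$S_t\doteq\{(x,y)\in X\times Y:\ \|y\|=1,\ \phi(x)=t,\ y^Tc(x)\geqslant\eta t\}.$$

We may assume that $S_t\ne\emptyset$ for all small $t$, since otherwise $S_t=\emptyset$ for all small $t$. Choose a definable curve $(x(t),y(t))\in S_t$ that minimizes $\|\nabla c(x)y\|$, and let $\omega(t)$ be the minimum. Put $u_i(t)\doteq c_i(x(t))$. Each product $y_iu_i$ is at most $t$ and their sum is positive, so $|y_iu_i|\leqslant qt$.

We claim that

$$t\,y_iu_i'\geqslant y_iu_i-o(t)\quad\text{for every } i.$$

This is clear if $u_i\equiv0$. Otherwise let $s$ be the leading exponent of $u_i$. By (D3), $ty_iu_i'=sy_iu_i+o(t)$, which settles the case $s=1$. If $s>1$, then $y_iu_i=o(t)$. If $s<1$, then $|u_i|>t=\phi(x(t))$ for small $t$. Thus $i$ is the index of a strictly satisfied inequality, so $y_iu_i\leqslant0$ and $sy_iu_i\geqslant y_iu_i$. This proves the claim.

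Summing over $i$ gives $\omega(t)\|x'(t)\|\geqslant\eta/2$ for small $t$. Since $x(t)$ is bounded, (D3) gives $\|x'(t)\|=O(t^{\theta-1})$ for some $\theta\in(0,1/2]$. Hence $t\leqslant Ct^\theta\omega(t)$ for some $C$. On $S_t$ we conclude that $y^Tc(x)\leqslant t\leqslant Ct^\theta\|\nabla c(x)y\|$. □

**Theorem 1.** *Let $x^*$ be an accumulation point of an admissible run of HP.*

*(a) The point $x^*$ is AL$_1$-AKKT.*

*(b) If $c$ is subanalytic, then $x^*$ is AL$_{1/2}$-AKKT.*

*Proof.* If $\{\rho_k\}$ is bounded, it is eventually constant, and $r^k\to0$ geometrically. Then $y^k$ converges to some $y^*$, and (2) shows that $(x^*,y^*)$ is a KKT pair. Definition 1 holds with the constant sequences $x^*$ and $y^*$ and any penalty parameters tending to infinity.

Now let $\rho_k\to\infty$. Since $\rho_{k-1}\leqslant\rho_k$, it suffices to prove $\|y^k\|=o(\rho_k^\alpha)$ and take $\bar y^k=y^{k-1}$.

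Let $R_1<R_2<\cdots$ be the values taken by $\rho_k$, so that $R_j\geqslant\gamma R_{j-1}$. For a given $j$, let $E_j=\{k_0,\dots,k_1\}$ be the iterations with $\rho_k=R_j$, and put $U_j\doteq\max_{k\in E_j}\|y^k\|$. By Step 3,

$$\|r^k\|\leqslant\sqrt q\,\tau^{k-k_0}\|r^{k_0}\|\qquad(k_0\leqslant k<k_1).\tag{5}$$

Admissibility gives $\phi(x^k)\to0$.

(a) As $\Pi$ is nonexpansive, $\|y^k\|\leqslant\|y^{k-1}\|+\rho_k\phi(x^k)$. Therefore

$$\frac{U_j}{R_j}\leqslant\frac1\gamma\,\frac{U_{j-1}}{R_{j-1}}+\sum_{k\in E_j}\phi(x^k).$$

Let $\delta_j\doteq\max_{k\in E_j}\phi(x^k)$ and $G\doteq\sqrt q\,\sup_k\|c(x^k)\|$. By (2) and (5), the sum is at most $\delta_j+\sum_{i\geqslant0}\min\{\delta_j,G\tau^i\}$, which tends to zero. Thus $U_j/R_j\to0$.

(b) For $s>0$ put $\Lambda_s\doteq1+q^{s/2}/(1-\tau^s)$. Fix $\eta\in(0,1)$ with $1-2\eta^2\Lambda_1^2\geqslant\gamma^{-1/2}$, and apply Lemma 1 on a ball that contains the iterates. By Step 1, $\|\nabla c(x^k)y^k\|\leqslant M$ for some $M$. Writing $t_k\doteq\rho_k\|r^k\|$, we get from (2)–(4) that, for large $k$,

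$$\|y^k\|^2-\|y^{k-1}\|^2\leqslant2\eta\|y^k\|t_k+2CM\rho_k^{1-\theta}t_k^\theta-t_k^2.\tag{6}$$

Let $j$ be large, let $k^*\in E_j$ attain $U_j$, and let $T\doteq\max\{t_k:k_0\leqslant k\leqslant k^*\}$. By (5), $\sum_{k=k_0}^{k^*}t_k^s\leqslant\Lambda_sT^s$. Summing (6) from $k_0$ to $k^*$ gives

$$U_j^2\leqslant U_{j-1}^2+\Big(2\eta\Lambda_1U_jT-\frac{T^2}2\Big)+\Big(2CM\Lambda_\theta R_j^{1-\theta}T^\theta-\frac{T^2}2\Big).$$

Maximize each bracket over $T\geqslant0$. The first is at most $2\eta^2\Lambda_1^2U_j^2$. The second is at most $C'R_j^{2\beta}$, where $C'$ does not depend on $j$ and

$$\beta\doteq\frac{1-\theta}{2-\theta}\in\Big[\frac13,\frac12\Big).$$

By the choice of $\eta$,

$$\frac{U_j^2}{R_j^{2\beta}}\leqslant\gamma^{1/2-2\beta}\,\frac{U_{j-1}^2}{R_{j-1}^{2\beta}}+\gamma^{1/2}C'.$$

Since $\gamma^{1/2-2\beta}<1$, the left side is bounded. Hence $\|y^k\|=O(\rho_k^\beta)=o(\sqrt{\rho_k})$. □

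## 3 The best possible local description of the limit points

### 3.1 A converse theorem

Definition 1 allows arbitrary estimates of the given size, whereas HP has no freedom in its multipliers. Nevertheless, a run can acquire any such estimate by visiting degenerate points elsewhere. As in [1, Theorem 1], the tolerances are chosen together with the run.

**Theorem 2.** *Fix $\tau$, $\gamma$, $\rho_1$, $y^0$ and a closed ball $B$ centered at $x^*$.*

*(a) Let $f,c$ be of class $C^d$, $1\leqslant d\leqslant\infty$, and let $x^*$ be AL$_1$-AKKT. There are $C^d$ functions $\tilde f,\tilde c$, equal to $f,c$ on $B$, and an admissible run of HP on the new problem that accumulates at $x^*$.*

*(b) Let $f,c$ be subanalytic and of class $C^d$, $1\leqslant d<\infty$, and let $x^*$ be AL$_{1/2}$-AKKT. Then the same holds with subanalytic $\tilde f,\tilde c$.*

*In both cases the run follows the penalty rule of ALGENCAN.*

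We first improve the sequences of Definition 1 in the subanalytic case.

**Lemma 2.** *Let $c$ be subanalytic and let $x^*$ be AL$_{1/2}$-AKKT. There are $\beta\in(0,1/2)$ and, for all large $\rho$, points $x(\rho)$ and $\bar y(\rho)\in Y$ such that $\|\bar y(\rho)\|\leqslant\rho^\beta$ and, as $\rho\to\infty$, $x(\rho)\to x^*$ and $\nabla L_{\rho,\bar y(\rho)}(x(\rho))\to0$.*

*Proof.* For each $t\in(0,1)$ there are $x$, $\bar y\in Y$ and $\rho\geqslant1/t$ with

$$\|x-x^*\|+\frac{\|\bar y\|^2}{\rho}+\|\nabla f(x^*)+\nabla c(x)\Pi(\bar y+\rho c(x))\|\leqslant t.$$

Choose them definably in $t$. By (D2), $\rho(t)$ is continuous and strictly monotone for small $t$, so we may use $\rho$ as the parameter. By (D3), $t=O(\rho^{-a})$ for some $a>0$. □

*Proof of Theorem 2.* Let $z^\nu\to x^*$, $\sigma_\nu\to\infty$ and $w^\nu\in Y$ be points, penalty parameters and estimates as in Definition 1, with $z^\nu$ in the interior of $B$. In case (b), Lemma 2 lets us assume that $\|w^\nu\|\leqslant\sigma_\nu^\beta$ with $0<\beta<1/2$.

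Let $\chi$ be a compactly supported $C^d$ function equal to $1$ on $B$, semialgebraic in case (b). Set

$$\tilde f\doteq\chi f,\qquad\tilde c\doteq\chi c+\hat c,$$

where $\hat c$, specified below, is supported away from the support of $\chi$.

*Moves.* Suppose that the current multiplier is $y$ and the current penalty parameter is $\rho$. Let $i\leqslant q$ and $b\neq y_i$, with $b\geqslant0$ if $i>m$. The *move* $(i,b)$ consists of two iterations outside the support of $\chi$.

1. The first is at a point where $\hat c$ and $\nabla\hat c$ vanish. It solves the subproblem exactly and has $r=0$, so $y$ and $\rho$ are unchanged.
2. The second is at a point $x$ where
$$\hat c(x)=\frac{b-y_i}{\rho}\,e_i.\tag{7}$$
It replaces $y_i$ by $b$ and leaves the other components unchanged. Its vector $r$ is nonzero, so the test in Step 3 fails. The next penalty parameter may be any number not smaller than $\gamma\rho$.

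*Blocks.* The run is a succession of blocks of the following form.

1. Perform the move $(1,y_1+\delta)$ with a small $\delta>0$. Denote the resulting multiplier again by $y$.
2. Choose a large $\nu$ and let $I\doteq\{i:y_i\ne w_i^\nu\}$. Take $\gamma^{-|I|}\sigma_\nu$ as the next penalty parameter, which is allowed if $\nu$ is large.
3. Perform the moves $(i,w_i^\nu)$, $i\in I$, multiplying the penalty parameter by $\gamma$ after each. The multiplier is now $w^\nu$ and the penalty parameter is $\sigma_\nu$.
4. Take $z^\nu$ as the next iterate, and update the penalty parameter by the rule of ALGENCAN.

We let $\nu$ increase from block to block, so the Step 1 residuals at the points $z^\nu$ tend to zero. A block has at most $q+1$ moves. Since $w^\nu/\sigma_\nu\to0$, the right sides of (7) in a block can be made arbitrarily small by choosing first $\delta$ and then $\nu$. It remains to define $\hat c$.

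*Case (a).* Choose a point $a$ outside the support of $\chi$. Take $C^\infty$ functions $\psi_1,\psi_2,\dots$ with pairwise disjoint compact supports that shrink to $a$ and meet neither $a$ nor the support of $\chi$. Let $\psi_l=1$ near a point $a^l$. Choose the blocks so that the right side $b^l$ of (7) in the $l$-th move satisfies $\|b^l\|\,\|\psi_l\|_{C^l}\leqslant2^{-l}$. Then

$$\hat c\doteq\sum_l\psi_l\,b^l$$

is of class $C^\infty$, and both $\hat c$ and $\nabla\hat c$ vanish at $a$. The $l$-th move uses the points $a$ and $a^l$, and both residuals are zero. The run is bounded, and its accumulation points are the feasible points $a$ and $x^*$.

*Case (b).* Choose an odd $N\geqslant3$ with $\beta<(1-\beta)(N-1)/N$, and distinct points $a^1,\dots,a^q$ outside the support of $\chi$. With semialgebraic $C^d$ cutoff functions, define $\hat c$ so that

$$\hat c(x)=(x_1-a^i_1)^Ne_i\quad\text{near }a^i.$$

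The move $(i,b)$ uses the points $a^i$ and $a^i+(\xi,0,\dots,0)$, where $\xi^N=(b-y_i)/\rho$. Its second residual is $N|b|\,|\xi|^{N-1}$.

In the first move of a block, $\xi$ and this residual tend to zero with $\delta$. In the other moves, $|b|,|y_i|\leqslant\sigma_\nu^\beta$ for large $\nu$, and $\rho\geqslant\gamma^{-q}\sigma_\nu$. Hence $\xi\to0$ as $\nu\to\infty$, and the residual is

$$O\big(\sigma_\nu^{\,\beta-(1-\beta)(N-1)/N}\big)\to0.$$

We can therefore choose the blocks so that $\xi$ and the residuals tend to zero along the run. The run is bounded, and its accumulation points are $x^*$ and some of the feasible points $a^i$.

In both cases, take $\varepsilon_k$ to be $1/k$ plus the residual at iteration $k$. □

**Corollary 1.** *A local condition holds at all accumulation points of all admissible runs of HP on all $C^d$ problems if and only if, on this class, it is implied by AL$_1$-AKKT. For subanalytic $C^d$ problems with $d<\infty$, the same is true with AL$_{1/2}$-AKKT.*

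*Proof.* Sufficiency is Theorem 1. Necessity follows from Theorem 2, because a local condition at $x^*$ cannot distinguish $(f,c)$ from $(\tilde f,\tilde c)$. □

The mechanism of Theorem 2 also occurs in polynomial problems, with no modification of the data.

**Example 1.** Consider

$$\text{minimize }(x-1)^2\quad\text{subject to}\quad x^2(x-1)^3\leqslant0 .$$

The origin is interior to $\Omega=(-\infty,1]$ and is not a KKT point. For large $\sigma$, put

$$z\doteq-\sigma^{-1/3},\qquad w\doteq-\frac{f'(z)}{g'(z)}-\sigma g(z)\sim2\sigma^{1/3}.$$

Then $L'_{\sigma,w}(z)=0$.

Given the current multiplier $\mu$, choose $\sigma$ very large. With penalty parameter $\sigma/\gamma$, take the iterate $1+\xi$, where $g(1+\xi)=\gamma(w-\mu)/\sigma$. Then $\xi=O(\sigma^{-2/9})$, the new multiplier is $w$, and the residual is $O(\sigma^{-1/9})$. Next take the iterate $z$ with penalty parameter $\sigma$. Repeating these two steps gives an admissible run that accumulates at $1$ and at $0$.

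### 3.2 What subanalytic data guarantee

**Proposition 1.** *Let $c$ be subanalytic. Take sequences as in Definition 1 with $\alpha=1/2$, and define $y^k,r^k$ by (1). Then*

$$\|y^k\|=o(\sqrt{\rho_k}),\qquad\|r^k\|=o(1/\sqrt{\rho_k}).$$

*In particular $\sum_i|y_i^kc_i(x^k)|\to0$, so AL$_{1/2}$-AKKT implies the complementary AKKT condition of [4].*

*Proof.* The vectors $\nabla c(x^k)y^k$ are bounded and $\phi(x^k)\to0$. By (2), (3) and Lemma 1 with $\eta=1/2$,

$$\|y^k\|^2-\|\bar y^k\|^2\leqslant\rho_k\|y^k\|\|r^k\|-\rho_k^2\|r^k\|^2+o(\rho_k)\leqslant\tfrac14\|y^k\|^2+o(\rho_k).$$

This gives the first estimate. The others follow from (1) and (2). □

The next result is in the spirit of the Sard theorem for asymptotic critical values [11].

**Theorem 3.** *If $f$ and $c$ are subanalytic, then $f$ takes finitely many values on any bounded set of AL$_{1/2}$-AKKT points.*

*Proof.* Let $X$ be a closed ball that contains the set in its interior. For $\varepsilon,\rho>0$, let $S_{\varepsilon,\rho}$ consist of the pairs $(x,y)\in X\times Y$ such that

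$$\|\nabla f(x)+\nabla c(x)y\|\leqslant\varepsilon,\qquad\|y\|\leqslant\varepsilon\sqrt\rho,\qquad|c_i(x)|\leqslant1/\sqrt\rho\ \text{ whenever }y_i\ne0.$$

Let $F_{\varepsilon,\rho}\doteq\{f(x):(x,y)\in S_{\varepsilon,\rho}\}$. For $s\in F_{\varepsilon,\rho}$, choose $(x(s),y(s))\in S_{\varepsilon,\rho}$ with $f(x(s))=s$, definably in $(\varepsilon,\rho,s)$.

By (D2), there is $N$, independent of $\varepsilon$ and $\rho$, such that $F_{\varepsilon,\rho}$ splits into at most $N$ points and open intervals with the following properties. On each interval, $x(s)$ is $C^1$, its coordinates and the functions $c_i(x(s))$ are monotone, and each $y_i(s)$ has constant sign. On such an interval,

$$1=\nabla f(x(s))^Tx'(s)\leqslant\varepsilon\|x'(s)\|+\varepsilon\sqrt\rho\sum_{i:\,y_i\neq0}\Big|\frac{d}{ds}c_i(x(s))\Big|.$$

Integration shows that the interval has length at most $\varepsilon(n\operatorname{diam}X+2q)$.

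Now take finitely many points of the given set. By Lemma 2 and Proposition 1, their objective values all lie within $\varepsilon$ of $F_{\varepsilon,\rho}$ once $\rho$ is large. They are thus covered by $N$ intervals of length $O(\varepsilon)$. Letting $\varepsilon\to0$, we find at most $N$ distinct values. □

## 4 Weakest constraint qualifications for the method of multipliers

For a feasible $x^*$, let

$$K(x^*)\doteq\{\nabla c(x^*)y:\ y\in Y,\ y^Tc(x^*)=0\}.$$

Let $K_\alpha(x^*)$ be the set of limits of $\nabla c(x^k)\Pi(\bar y^k+\rho_kc(x^k))$, where $x^k\to x^*$, $\rho_k\to\infty$, $\bar y^k\in Y$ and $\|\bar y^k\|=o(\rho_k^\alpha)$. Define $K_0(x^*)$ in the same way with $\bar y^k=0$. The KKT and AL$_\alpha$-AKKT conditions say that $-\nabla f(x^*)$ belongs to $K(x^*)$ and to $K_\alpha(x^*)$, respectively. The AL-regularity condition of [1] is the inclusion $K_0(x^*)\subset K(x^*)$.

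**Definition 2.** *A feasible point $x^*$ is* AL$_\alpha$-regular *if $K_\alpha(x^*)\subset K(x^*)$.*

**Corollary 2.** *For $C^d$ problems, AL$_1$-regularity is the weakest local condition on the constraints at $x^*$ which ensures, for every objective, that $x^*$ is KKT whenever an admissible run of HP accumulates there. For subanalytic $C^d$ problems with $d<\infty$, the weakest such condition is AL$_{1/2}$-regularity.*

*Proof.* Sufficiency follows from Theorem 1. If $v\in K_\alpha(x^*)\setminus K(x^*)$, apply Theorem 2 to $f(x)=-v^Tx$. □

### 4.1 Relations with other constraint qualifications

The *error bound* holds at $x^*$ if, for some $\kappa>0$, $\operatorname{dist}(x,\Omega)\leqslant\kappa\phi(x)$ for all $x$ near $x^*$.

**Theorem 4.** *Suppose that there are only equality constraints, and let $x^*$ be feasible.*

*(a) AL$_1$-AKKT is equivalent to AKKT. AL$_1$-regularity holds if and only if $\nabla h$ has constant rank near $x^*$.*

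*(b) If $h$ is subanalytic, then $x^*$ is AL$_{1/2}$-AKKT if and only if there are $x^k\to x^*$ and $\lambda^k$ such that*

$$\nabla f(x^k)+\nabla h(x^k)\lambda^k\to0,\qquad\|\lambda^k\|\,\|h(x^k)\|\to0.\tag{8}$$

*(c) If $h$ is subanalytic and $\nabla h$ is locally Lipschitz, then AL$_{1/2}$-regularity, AL-regularity and the error bound are equivalent at $x^*$.*

*Proof.* (a) Given an AKKT sequence $(x^k,\lambda^k)$, take $\rho_k\doteq k(1+\|\lambda^k\|)$ and $\bar\lambda^k\doteq\lambda^k-\rho_kh(x^k)$. Then $\bar\lambda^k/\rho_k\to0$, which gives the missing implication. It follows that $K_1(x^*)$ is the outer limit of the ranges of $\nabla h(x)$ as $x\to x^*$, so AL$_1$-regularity is the cone-continuity property of [3].

If the rank is constant, these ranges vary continuously. Otherwise the rank exceeds its value at $x^*$ along some sequence tending to $x^*$. A limit of the corresponding ranges then has larger dimension than $K(x^*)$.

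(b) Necessity is Proposition 1, since $r^k=h(x^k)$. Conversely, given (8), put

$$a_k\doteq1+\|\lambda^k\|,\quad b_k\doteq\|h(x^k)\|+\frac1{ka_k},\quad\rho_k\doteq\frac{a_k}{b_k},\quad\bar\lambda^k\doteq\lambda^k-\rho_kh(x^k).$$

Then $\rho_k\to\infty$ and $\|\bar\lambda^k\|^2/\rho_k\leqslant4a_kb_k\to0$.

(c) AL$_{1/2}$-regularity implies AL-regularity because $K_0(x^*)\subset K_{1/2}(x^*)$.

Assume AL-regularity. Let $\{\nabla h_i(x^*)\}_{i\in I}$ be a basis of $K(x^*)$, and let $\mathcal M\doteq\{x:h_I(x)=0\}\supset\Omega$. By Lyusternik's theorem, the error bound follows once we show that $\mathcal M=\Omega$ near $x^*$.

Suppose instead that $a^k\in\mathcal M\setminus\Omega$ tends to $x^*$, and let $b^k$ be a point of $\Omega$ nearest to $a^k$. Along a subsequence, $v^k\doteq(a^k-b^k)/\|a^k-b^k\|$ tends to a unit vector $v$. Since $h_I(a^k)=h_I(b^k)=0$, this vector is orthogonal to $K(x^*)$.

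For fixed $k$, the global minimizers of

$$\frac{\|x-a^k\|^2}{2\|a^k-b^k\|}+\|x-b^k\|^2+\frac\rho2\|h(x)\|^2$$

tend to $b^k$ as $\rho\to\infty$. By stationarity, $\rho\nabla h(x)h(x)\to v^k$ along them. A diagonal choice gives $v\in K_0(x^*)\subset K(x^*)$, a contradiction.

Finally, assume the error bound and let $v\in K_{1/2}(x^*)$. By (b), there are sequences with $\nabla h(x^k)\lambda^k\to v$ and $\|\lambda^k\|\|h(x^k)\|\to0$. Let $b^k$ be a point of $\Omega$ nearest to $x^k$. The error bound and the Lipschitz property give $\nabla h(b^k)\lambda^k\to v$.

Let $\nabla h(x^*)^Tw=0$. For fixed large $k$,

$$\operatorname{dist}(b^k+tw,\Omega)\leqslant\kappa t\|\nabla h(b^k)^Tw\|+o(t)\qquad(t\downarrow0).$$

Hence $\Omega$ has a tangent vector $w^k$ at $b^k$ with $\|w^k-w\|\leqslant\kappa\|\nabla h(b^k)^Tw\|\to0$. Since $\nabla h(b^k)^Tw^k=0$, we obtain $v^Tw=0$. As $w$ was arbitrary, $v\in K(x^*)$. □

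The implication from the error bound to AL-regularity also follows from [2]. Although the two regularity conditions coincide in (c), the optimality conditions differ.

**Example 2.** Let $f(x)=-x_2$ in $\mathbb R^2$.

For $h(x)=(x_1x_2,\,x_1^2)$, the origin satisfies (8) with $x^k=(1/k,0)$ and $\lambda^k=(k,0)$. It is not AL-AKKT. Indeed, bounded estimates have no effect because $\nabla h(0)=0$, and the second component of $\nabla h(x)h(x)=x_1(x_2^2+2x_1^2,\ x_1x_2)$ never exceeds the first in absolute value.

For $h(x)=(x_1,\,x_1x_2)$, every feasible point $(0,b)$ is AKKT, and hence AL$_1$-AKKT, with $x^k=(1/k,b)$ and $\lambda^k=(-kb,k)$. The error bound holds and there is no KKT point, so there is no AL$_{1/2}$-AKKT point.

### 4.2 A convergent run whose limit is not AL-AKKT

With inequalities, the equivalence in Theorem 4(c) fails, since the error bound and AL-regularity hold trivially at the origin of Example 1. The run there uses a second accumulation point. We now show that AL-regularity is insufficient even when the whole primal sequence converges.

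**Example 3.** In the variables $(u,t)$, write $s\doteq t^3$ and

$$A\doteq u(3u^4-10u^2s^2+14s^4),\qquad D\doteq3u^2s^3 .$$

Consider

$$\text{minimize }u\quad\text{subject to}\quad g_0\doteq u-t^2\leqslant0,\qquad g_\pm\doteq A\pm D\leqslant0 .$$

*The feasible set.* Since $3|us^3|\leqslant\frac32(u^2s^2+s^4)$, for $u\neq0$ we have

$$g_\pm/u\geqslant3u^4-\tfrac{23}2u^2s^2+\tfrac{25}2s^4>0.$$

Thus $\Omega=\{u\leqslant0\}$. Also $K(0)=\mathbb R_+\times\{0\}$, so the origin is not KKT.

*AL-regularity.* The function $P\doteq\phi^2/2$ vanishes for $u\leqslant0$ and equals $\frac12[g_0]_+^2+A^2+D^2$ for $u>0$. The quotient $(A\,\partial_uA+D\,\partial_uD)/u$ is a form of degree 8 in $(u,s)$. It equals $45u^8$ at $s=0$. At $s=\pm1$, with $w=u^2$, it equals

$$(3w^2-10w+14)\big(15(w-1)^2-1\big)+18w .$$

If $|w-1|\geqslant1/3$, both factors are positive. Otherwise their product exceeds $-9$, while $18w>12$. So the form is positive definite.

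The form $\partial_s(A^2+D^2)$ has degree 9 and is divisible by $u$. Hence, for $u>0$, its absolute value is at most a constant times $\partial_u(A^2+D^2)$. Near the origin we obtain

$$\partial_uP\geqslant0,\qquad|\partial_tP|\leqslant C|t|\,\partial_uP .$$

Every limit of $\rho\nabla P$ at the origin therefore lies in $K(0)$, so the origin is AL-regular. By [1, Theorem 6], it is not AL-AKKT.

*The run.* Let $\ell\doteq2^{-1/4}$, $\tau\doteq1/4$ and $\gamma\doteq4$. Set

$$u_k=\ell^k,\quad t_k^3=(-\ell)^k,\quad\rho_k=\frac{\ell^{-9k}}4,\quad(\mu_0^k,\mu_+^k,\mu_-^k)=\begin{cases}2^k(0,4,3),&k\text{ even},\\2^k(0,3,4),&k\text{ odd}.\end{cases}$$

We have $g_0<0$ at every iterate. For even $k$,

$$(g_+,g_-)=\ell^{5k}(10,4),\qquad(\partial_ug_+,\partial_ug_-)=2^{-k}(5,-7).$$

Step 2 holds because $2^{k-1}(3,4)+2^k(\frac52,1)=2^k(4,3)$. The $u$-component of the Step 1 residual is $1+20-21=0$, and its $t$-component is $O(t_k^2)$. For odd $k$, the roles of $g_+$ and $g_-$ are exchanged. Finally, $\rho_{k+1}/\rho_k=2^{9/4}>\gamma$. These increases are forced for $k\geqslant2$, since $\|r^k\|_\infty/\|r^{k-1}\|_\infty=2^{-5/4}>\tau$.

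Thus HP, with geometrically decreasing tolerances, converges to the origin, where no run of ALGENCAN can accumulate.

## 5 Conclusions

For admissible runs, and in terms of local conditions, the cost of removing the safeguards is now known exactly. On general smooth problems, the Hestenes–Powell update gives no better guarantee than arbitrary estimates of size $o(\rho)$. For equality constraints this guarantee is plain AKKT. On subanalytic problems, the update obeys by itself the bound $o(\sqrt\rho)$ that elastic safeguards impose, and nothing stronger holds locally.

For subanalytic equality constraints with locally Lipschitz gradients, safeguarding does not weaken the CQ needed to reach KKT points, although it excludes some degenerate limit points. With inequality constraints it does weaken the CQ, even if only convergent runs are considered.

Theorem 2 relies on runs with several accumulation points. The limits of convergent runs on subanalytic problems satisfy AL$_{1/2}$-AKKT when they are feasible, and they need not satisfy AL-AKKT. We have not characterized them exactly.
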